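# ACTIVE LEARNING OF SELF-CONCORDANT LIKE MULTI-INDEX FUNCTIONS WITHOUT CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many point evaluations are needed to learn a self-concordant like function $f(x)=g(Ax)$, $A\in\mathbb R^{k\times d}$, to uniform accuracy $\delta$. The guarantee of Bogunovic, Cevher, Haupt and Scarlett (2015) requires the gradients of $f$ to be well-conditioned. We remove this assumption and also reduce the number of samples. Without noise, a deterministic scheme finds a suitable subspace from $3kd$ samples, whereas the earlier bound is at least quadratic in $d$ for every $k\ge2$. With Gaussian noise of fixed variance and fixed $k$, we prove upper and lower bounds showing that the minimax sampling complexity is

$$\tilde\Theta\Big(\delta^{-2}\Big[d^2+\delta^{-k/3}+d\,(d/\delta^2)^{\frac{k-1}{k+7}}\Big]\Big).$$

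The last term couples the unknown subspace with the unknown profile $g$. It can dominate the other two if and only if $k\ge4$.

***Index Terms***— Function learning, multi-index functions, self-concordant like functions, minimax rates, greedy algorithms

## 1. INTRODUCTION

A *multi-index function* $f(x)=g(Ax)$ depends on its $d$ variables through only $k\ll d$ linear forms, so one may hope to learn it from few samples. Smoothness of $g$ is not enough for this. Even for $k=1$, uniform approximation on the unit ball can require exponentially many samples, since all of the variation of $f$ may lie in a small spherical cap [1]. Polynomial bounds therefore usually assume that

$$H^f=\int_{\mathbb S^{d-1}}\nabla f(x)\nabla f(x)^T\,d\mu_{\mathbb S^{d-1}}(x)\quad\text{has $k$-th singular value at least }\alpha>0,\tag{1}$$

where $\mu_{\mathbb S^{d-1}}$ is the uniform probability measure.

We first recall the closest results. Cohen *et al.* [2] treated a single index with non-negative entries. Fornasier *et al.* [3] introduced (1) and handled matrices with compressible rows, and Tyagi and Cevher [4] removed compressibility by low-rank matrix recovery. Our starting point is the work of Bogunovic *et al.* [5], who assumed both (1) and that $g$ is *self-concordant like* [6]. For fixed $k$, their Theorem 3.1 uses on the order of $\alpha^{-1}(d+\alpha^{-1})$ noiseless samples. With noise and $\alpha=\Theta(1/d)$, they report a re-sampling factor of $d^{3/4}$, for a total of $\mathcal O(d^{11/4})$ at fixed accuracy (see also Remark 5.2). Zaitseva *et al.* [7] avoided (1) for $k=1$ and analytic $g$, provided that the evaluation errors are at most $\exp(-c\log^2d)$. Sampling costs of order $d^2$ are known in bandit optimization of low-rank quadratics [8, 9] and of certain ridge functions with a known profile [10]. Diakonikolas *et al.* [11] use queries to learn multi-index models in Gaussian average error.

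The bounds in [3, 4, 5] become vacuous as $\alpha\to0$, which happens whenever one index has a weak effect. We show that (1) is unnecessary for self-concordant like functions, and we find the sampling complexity of the resulting class. Without noise, deterministic schemes need $\Theta(d+\delta^{-k/3})$ samples (Theorems 3.1 and 5.1). With noise of fixed variance, the complexity is

$$\frac{d^2+\delta^{-k/3}+\Gamma}{\delta^2},\qquad \Gamma:=d\Big(\frac d{\delta^2}\Big)^{\frac{k-1}{k+7}},\tag{2}$$

up to a cubed logarithm (Theorems 4.1 and 5.1). At fixed accuracy this is $\tilde{\mathcal O}(d^2)$. The first two terms in (2) are the familiar costs of learning a direction and of learning a $C^3$ function of $k$ variables. The third is the cost of finding a direction that has little curvature and matters only on a small part of the domain. To our knowledge, this term has not been identified before.

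### 1.1. Problem Setup and Assumptions

Let $1\le k<d$, let $|\cdot|$ be the Euclidean norm, and let $B$ be the closed unit ball of $\mathbb R^d$. Given $L,M>0$, let $\mathcal F$ be the class of functions $f(x)=g(Ax)$ on $B$, where $A\in\mathbb R^{k\times d}$ has orthonormal rows and $g$ is a $C^3$ function satisfying the following on the unit ball of $\mathbb R^k$:

1. $|g|$, $|\nabla g|$ and the operator norm $\|\nabla^2g\|$ are at most $L$.
2. $|D^3g(y)[u,v,v]|\le M|u|\,D^2g(y)[v,v]$ for all $u,v\in\mathbb R^k$.

These are the first and third assumptions of [5], after the reduction to orthonormal rows made there and a dilation of the domain to radius one. The second assumption of [5] is (1), which we drop. The excluded value $M=0$ describes only quadratics. By the chain rule, $f$ also satisfies Assumptions 1 and 2, and in particular it is convex.

A sample at $x\in B$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. A *scheme* knows $d,k,L,M,\sigma$, chooses its sampling points adaptively and possibly at random, and outputs a function $\hat f$. It is *$(\delta,p)$-accurate* if, for every $f\in\mathcal F$, we have $\|f-\hat f\|_{L_\infty(B)}\le\delta$ with probability at least $1-p$.

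Throughout, $0<\delta\le\min\{1,L\}$, $0<p\le1/4$ and $\ell:=\log(d/(\delta p))$. The letters $c,C$ denote positive constants that depend only on $k,L,M$ and may change from line to line. We write $P_S$ for the orthogonal projection onto a subspace $S$, and $V$ for the row space of $A$. Every gradient of $f$ lies in $V$.

## 2. SAMPLING SCHEME

Both of our schemes build a subspace one direction at a time. This section gives the curvature estimates that replace (1), and a condition under which $k$ directions suffice.

### 2.1. Curvature Estimates

Let $H(x)=\nabla^2f(x)$ and $H=H(0)$. For a subspace $S$, define

$$\mu(S)=\max\{v^THv:\ v\in S,\ |v|\le1\}.$$

The following facts are standard for self-concordant like functions (cf. [6]).

**Proposition 2.1** *For $x,x'\in B$ and $u,\phi\in\mathbb R^d$,*

$$e^{-M|x|}H\preceq H(x)\preceq e^{M|x|}H,\tag{3}$$

$$|P_S(\nabla f(x)-\nabla f(x'))|\le e^M\mu(S)\,|x-x'|\quad\text{if }x-x'\in S,\tag{4}$$

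$$|D^3f(x)[u,u,\phi]|\le M\sqrt{Le^M}\,|u|^2\sqrt{\phi^TH\phi}.\tag{5}$$

*Proof.* The function $q(t)=v^TH(tx)v$ satisfies $|q'|\le M|x|q$, so Grönwall's inequality gives (3). Integrating $P_SH(\cdot)P_S$ along the segment from $x'$ to $x$ gives (4).

For (5), consider the symmetric forms $T=D^3f(x)[u,\cdot,\cdot]$ and $G=M|u|H(x)$, which satisfy $-G\preceq T\preceq G$. Polarization gives $2|T[u,\phi]|\le G[u,u]+G[\phi,\phi]$. Keeping $T$ and $G$ fixed, replace their arguments by $tu$ and $\phi/t$ and minimize over $t>0$. This yields $T[u,\phi]^2\le G[u,u]\,G[\phi,\phi]$. Now apply Assumption 1 and (3). ∎

### 2.2. Greedy Selection of Directions

Start with $U_0=\{0\}$. At step $j=0,\dots,k-1$, we compute a vector $\hat z_j\in U_j^\perp$ from samples, and set $u_{j+1}=\hat z_j/|\hat z_j|$ and $U_{j+1}=U_j+\mathbb Ru_{j+1}$. If $\hat z_j=0$, any unit vector of $U_j^\perp$ is used. With $P_j=P_{U_j}$ and $Q_j=I-P_j$, the resulting approximation is

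$$\tilde f(x)=f(P_kx)=f(\hat A^T\hat Ax),\qquad \hat A=[u_1,\dots,u_k]^T.$$

Let $s(y)=\sqrt{1-|y|^2}$, and let $K_j\subset V$ be the convex hull of $0$ and the vectors $s(P_jx)\nabla f(x)$, $x\in B$. This set is compact. We measure progress by

$$R_j=\max_{z\in K_j}|Q_jz|=\max_{x\in B}s(P_jx)\,|Q_j\nabla f(x)|.$$

Since $s(P_{j+1}x)\le s(P_jx)$, we have $K_{j+1}\subseteq K_j$ and $R_{j+1}\le R_j$. The segment from $P_kx$ to $x$ is orthogonal to $U_k$ and has length at most $s(P_kx)$. Integrating $\nabla f$ along it gives

$$\|f-\tilde f\|_{L_\infty}\le R_k.\tag{6}$$

The next proposition adapts the triangular matrix argument used for weak greedy algorithms by Binev *et al.* [12].

**Proposition 2.2** *Let $0<\gamma\le1$, and set*

$$\eta=\frac\delta k\Big(\frac\gamma2\Big)^{k+1}\le\frac{\gamma\delta}4.\tag{7}$$

*Suppose that for each $j<k$ with $R_j>\delta$, there is $z_j\in K_j$ such that*

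$$|\hat z_j-Q_jz_j|\le\eta,\qquad|\hat z_j|\ge2\gamma R_j.\tag{8}$$

*Then $\|f-\tilde f\|_{L_\infty}\le\delta$.*

*Proof.* By (6), it suffices to rule out $R_k>\delta$. In that case, (8) holds for every $j<k$. Choose $z_k\in K_k$ with $|Q_kz_k|=R_k$, and put $u_{k+1}=Q_kz_k/R_k$. For $0\le i,j\le k$, we have

$$|\langle z_j,u_{i+1}\rangle|\le\eta\ \ (j<i),\qquad\langle z_i,u_{i+1}\rangle\ge\gamma R_i,\qquad|\langle z_j,u_{i+1}\rangle|\le R_i\ \ (j>i).$$

The first bound holds because $u_{i+1}$ is orthogonal to $U_j$ and to $\hat z_j$. The second follows from (7)–(8) when $i<k$, and from the choice of $z_k$ when $i=k$. The third holds because $z_j\in K_i$.

The $k+1$ vectors $z_j$ lie in $V$, so $\sum_ja_jz_j=0$ for some coefficients with $\max_j|a_j|=1$. Let $t_i=k\eta/\delta+\sum_{j\ge i}|a_j|$. Taking the inner product with $u_{i+1}$ and dividing by $R_i>\delta$ gives $\gamma|a_i|\le t_{i+1}$. Hence $t_i\le(2/\gamma)t_{i+1}$, and

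$$1<t_0\le(2/\gamma)^{k+1}k\eta/\delta=1,$$

a contradiction. ∎

## 3. NOISELESS OBSERVATIONS

In this section $\sigma=0$. Finite differences can then be made arbitrarily accurate, so we can afford a small $\gamma$.

### 3.1. Subspace Approximation

Set $\gamma=\delta/(27e^{2M}Ld)$, take $\eta$ from (7), and let $h=\eta/(L\sqrt d)\le1/4$. At step $j$, choose an orthonormal basis $(e_i)$ of $U_j^\perp$ and sample $f$ at all points $\pm e_i/2$. Let $x_j$ be one of these points with the largest value, and set

$$\hat z_j=\sum_i\frac{f(x_j+he_i)-f(x_j)}h\,e_i.$$

Each step uses at most $3d$ samples.

**Lemma 3.1** *If $R_j>\delta$, then (8) holds with $z_j=\nabla f(x_j)$.*

*Proof.* Since $P_jx_j=0$, we have $z_j\in K_j$. Taylor's formula gives $|\hat z_j-Q_jz_j|\le\sqrt d\,Lh/2\le\eta$.

Let $\rho=|Q_jz_j|\le L$ and $b=\nabla f(0)$. By convexity, the choice of $x_j$, and (3), we have for every $i$ that

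$$\frac\rho2\ge\langle\nabla f(x_j),x_j\rangle\ge f(x_j)-f(0)\ge\frac12|\langle b,e_i\rangle|+\frac{e^{-M}}8e_i^THe_i.$$

Thus $|Q_jb|\le\sqrt d\,\rho$ and $\mu(U_j^\perp)\le\sum_ie_i^THe_i\le4e^Md\rho$. For $x\in B$ and a unit vector $v\in U_j^\perp$, the Cauchy–Schwarz inequality and (3) give

$$|\langle v,\nabla f(x)-b\rangle|\le\int_0^1|v^TH(tx)x|\,dt\le\sqrt{Le^M\mu(U_j^\perp)}.$$

It follows that $R_j\le\sqrt d\,\rho+2e^M\sqrt{Ld\rho}\le3e^M\sqrt{Ld\rho}$. Since $R_j>\delta$, we obtain $\rho\ge3\gamma R_j$, and so $|\hat z_j|\ge\rho-\eta\ge2\gamma R_j$. ∎

### 3.2. Function Approximation

It remains to approximate $\tilde g(y)=f(\hat A^Ty)$, which can be sampled directly. We use classical piecewise quadratic interpolation, and include the noisy case for later use.

**Lemma 3.2** *From $C\delta^{-k/3}$ noiseless samples, one can construct $\hat f(x)=\hat g(\hat Ax)$ with $\|\hat f-\tilde f\|_{L_\infty}\le\delta$. With noise, $C(1+\sigma^2)\delta^{-2-k/3}\ell$ samples give the same bound with probability at least $1-p/4$.*

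*Proof.* Fix a finite subset $\mathcal Z$ of the unit ball of $\mathbb R^k$ on which quadratic interpolation is uniquely solvable. For $t\le1/2$, take a $t$-net of the ball of radius $1-t$ with at most $(3/t)^k$ points. Each point of the unit ball is within $2t$ of a nearest net point $y$. There we define $\hat g$ by the quadratic that interpolates the data on $y+t\mathcal Z$.

Interpolation reproduces the quadratic Taylor polynomial at $y$. Moreover, the Lagrange polynomials of $\mathcal Z$ are bounded on the ball of radius two, and $|D^3\tilde g[v,v,v]|\le ML|v|^3$. The error is therefore at most $C(t^3+\beta)$ when the data have errors at most $\beta$. Take $t=c\delta^{1/3}$ and $\beta=c\delta$. With noise, the Gaussian tail bound and a union bound show that averaging $C(1+\sigma^2)\delta^{-2}\ell$ samples per node attains this $\beta$. ∎

Combining Proposition 2.2 with the two lemmas, and using $\delta/2$ in place of $\delta$ for the second claim, gives the following.

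**Theorem 3.1** *For every $f\in\mathcal F$, the deterministic scheme above uses at most $3kd$ noiseless samples to find $\hat A$ with $\|f-\tilde f\|_{L_\infty}\le\delta$. With $3kd+C\delta^{-k/3}$ samples in total, it outputs $\hat f$ with $\|f-\hat f\|_{L_\infty}\le\delta$.*

The count $3kd$ does not depend on $\alpha$, $L$, $M$ or $\delta$, although the scheme is adaptive and its step $h$ is smaller than that of [5]. For comparison, suppose that $k\ge2$. A unit vector $v\in V$ orthogonal to $\nabla f(0)$ satisfies $|\langle v,\nabla f(x)\rangle|\le L|Ax|$, so (1) forces $\alpha\le kL^2/d$. The bound in [5, Theorem 3.1] is thus $\Omega(d^2)$ for every function to which it applies with $k\ge2$.

## 4. NOISY OBSERVATIONS

With noise, estimating a gradient to accuracy $\eta$ costs about $d^2/\eta^2$ samples. We therefore need (8) with a *constant* $\gamma$, which requires locating a point where the residual gradient is nearly largest. If $U_j^\perp$ has substantial curvature, a power iteration finds such a point. Otherwise, (4) shows that it suffices to search $U_j$, which has dimension at most $k-1$. By (5), this search can use a coarse grid for directions of small curvature.

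### 4.1. Smoothed Gradients

We use the spherical estimator of Flaxman *et al.* [13]. As in [11], smoothing is useful because averages of gradients remain in $V$.

**Lemma 4.1** *Let $S\ne\{0\}$ be a subspace, let $\xi$ be uniform on $B\cap S$, and suppose that $x+r(B\cap S)\subseteq B$ with $r\ge0$. For $\varepsilon,\pi\in(0,1]$, one can use $C(1+\sigma^2)d^2\varepsilon^{-2}\log(2d/\pi)$ samples to compute a vector in $S$ that estimates*

$$r\,P_S\,\mathbb E\nabla f(x+r\xi).$$

*In any orthonormal basis of $\mathbb R^d$ fixed before sampling, all coordinates of the error are at most $\varepsilon/\sqrt d$ in absolute value with probability at least $1-\pi$. The scheme need not know this basis.*

*Proof.* Let $n=\dim S$, draw $\phi$ uniformly from the unit sphere of $S$, and let $Y$ be a sample at $x+r\phi$. By the divergence theorem, $nY\phi$ has the required mean. We average $m$ independent copies.

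For a unit vector $v$, the variables $Y$ and $n\langle\phi,v\rangle$ have sub-Gaussian norms at most $C\sqrt{1+\sigma^2}$ and $C\sqrt d$. Their centered product thus has sub-exponential norm at most $D=C\sqrt{(1+\sigma^2)d}$, where we may assume $D\ge1$. By Bernstein's inequality, the average deviates from its mean by more than $t\le D$ with probability at most $2\exp(-cmt^2/D^2)$; see [14, Sections 2.7, 2.8 and 3.4]. Take $t=\varepsilon/\sqrt d$ and a union bound over the basis. ∎

### 4.2. Directions of Large Curvature

The next procedure is a noisy power method [15]. Its implementation by function values, and the use of an eigenvalue gap of relative size $1/k$, follow the treatment of quadratics by Huang *et al.* [9]. Here the matrix changes at every iteration, and (3) controls the change.

**Lemma 4.2** *For a subspace $S\ne\{0\}$ and $\lambda\in(0,1]$, there is a procedure $\mathrm{Power}(S,\lambda)$ that uses $C(1+\sigma^2)d^2\lambda^{-2}\ell^2$ samples and returns a unit vector $v\in S$. If $\mu(S)\ge\lambda$, then with probability at least $c$,*

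$$v^THv\ge\mu(S)/(64k^3).\tag{9}$$

*Proof.* Let $\beta=1/(6k)$, $\nu=\lambda/(48k^{5/2})$ and $T=\lceil\log_2d\rceil$. Fix a constant $h\in(0,1/2]$ with $e^{2Mh}\le1+\beta$.

Start from $v=\zeta/|\zeta|$, where $\zeta$ is a standard Gaussian vector in $S$, and repeat the following $T$ times. Apply Lemma 4.1 at the points $hv$ and $0$, with $r=h$, $\varepsilon=h^2\nu/2$ and $\pi=1/(4T)$. The difference of the two estimates, divided by $h^2$, is

$$\tilde v=G_vv+e,\qquad G_v=P_S\Big(\mathbb E\int_0^1H(h\xi+thv)\,dt\Big)P_S,$$

where $e$ is the estimation error. Replace $v$ by $\tilde v/|\tilde v|$, leaving it unchanged if $\tilde v=0$. The number of samples is as claimed.

Let $G=P_SHP_S$ have eigenvalues $\mu=\mu_1\ge\mu_2\ge\cdots$, and suppose that $\mu\ge\lambda$. Conditionally on $\zeta$, with probability at least $1/2$, every error $e$ has all coordinates bounded by $\nu/\sqrt d$ in a fixed eigenbasis of $G$. We work on this event. By (3), $(1-\beta)G\preceq G_v\preceq(1+\beta)G$. Thus $G_v$ vanishes on $\ker G$, and $\|G_v-G\|\le\beta\mu$.

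Since $\mu_{k+1}=0$, there is $i\le k$ with $\mu_i-\mu_{i+1}\ge\mu/k$. Let $E_1$ be spanned by eigenvectors $1,\dots,i$, and $E_2$ by eigenvectors $i+1,\dots,k$. Write $a=|P_{E_1}v|$ and $b=|P_{E_2}v|$, and suppose that

$$b\le a,\qquad a\ge1/(8k\sqrt d).\tag{10}$$

Then $|(G_v-G)v|\le2\beta\mu a$, and the projections of $e$ onto $E_1$ and $E_2$ have norm at most $\nu\sqrt{k/d}\le\beta\mu a$. Hence

$$|P_{E_1}\tilde v|\ge\Big(\mu_i-\frac\mu{2k}\Big)a\ge\Big(\mu_{i+1}+\frac\mu{2k}\Big)a\ge|P_{E_2}\tilde v|.$$

Also $|\tilde v|\le(1+\beta)\sqrt2\,\mu a+\nu\le2\mu a+\nu$. The next value of $a$ is therefore at least

$$\frac{\mu a}{2k(2\mu a+\nu)}\ge\min\Big\{\frac1{8k},\,2a\Big\}.$$

So (10) is preserved, and after $T$ iterations $a\ge1/(8k)$. This gives $v^THv\ge\mu_ia^2\ge\mu/(64k^3)$.

It remains to check (10) at the start. Let $\zeta_1$ be the coordinate of $\zeta$ along the first eigenvector, which lies in $S$. The event $\zeta_1^2\ge4k$ has probability at least $c$. It is independent of the event that $|P_{E_2}\zeta|^2\le4k$ and $|\zeta|^2-\zeta_1^2\le4d$, which has probability at least $1/2$ by Markov's inequality. Together they imply $b\le a$ and $a^2\ge k/(k+d)\ge1/(2d)$. ∎

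**Corollary 4.1** *For $\lambda\in[\delta^2,1]$, one can use $C(1+\sigma^2)d^2\lambda^{-2}\ell^3$ samples to find a subspace $W$ with $\dim W\le C\ell$, such that $\mu(W^\perp)\le\lambda$ with probability at least $1-p/4$.*

*Proof.* Start with $W=\{0\}$. In each of $C\ell$ rounds, add the vector $v=\mathrm{Power}(W^\perp,\lambda)$ to $W$, stopping if $W=\mathbb R^d$. The quantity $\operatorname{Tr}(P_{W^\perp}H)$ is initially at most $kL$, lies between $\mu(W^\perp)$ and $k\mu(W^\perp)$, and decreases by $v^THv\ge0$ in each round.

Call a round good if $\mu(W^\perp)\le\lambda$ already holds, or if (9) holds. In the second case, the trace is multiplied by at most $1-1/(64k^4)$. Hence $C\log(2/\lambda)$ good rounds suffice. Each round is good with conditional probability at least $c$, so the number of good rounds stochastically dominates a binomial variable. The Chernoff bound completes the proof. ∎

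### 4.3. Searching the Current Subspace

We first give a discretization bound that is valid up to the boundary of the ball.

**Lemma 4.3** *Let $F$ be $C^2$ on the unit ball of $\mathbb R^j$, $j\ge1$, with $\|\nabla^2F\|\le D$. For $0<t\le1/(4\sqrt j)$, let $\mathcal Y$ be the set of points of $t\mathbb Z^j$ in that ball. Then*

$$\max_{|y|\le1}s(y)|F(y)|\le6\max_{v\in\mathcal Y}s(v)|F(v)|+6jt^2D.$$

*Proof.* Let $r=2\sqrt j\,t\le1/2$. Fix $y$, and put $y_1=(1-r)y$ and $y_2=(1-2r)y$. Then

$$|F(y)-2F(y_1)+F(y_2)|\le r^2D.$$

We have $1-|y_i|\ge\max\{r,1-|y|\}$, and a grid cube containing $y_i$ has diameter $r/2$. Its vertices $v$ therefore satisfy $1-|v|\ge(1-|y|)/2$. They belong to $\mathcal Y$, and $s(v)\ge s(y)/2$.

Write $y_i$ as a convex combination of these vertices and expand $F$ at $y_i$. The linear terms cancel, so $|F(y_i)|\le\max_v|F(v)|+r^2D/8$. Substituting this in the preceding display and multiplying by $s(y)\le1$ proves the claim. ∎

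Estimating a full gradient at every grid point would be too costly. Since the gradients span at most $k$ dimensions, a single random directional derivative is enough.

**Lemma 4.4** *Let $U\perp S$ be subspaces with $\dim U<k$ and $\dim S=n\ge1$, and let $\omega\in[\delta^{1/4},1]$. Define*

$$\rho_S(y)=s(y)\,|P_S\nabla f(y)|,\qquad\rho_S^*=\max_{y\in B\cap U}\rho_S(y).$$

*There is a procedure $\mathrm{Scan}(U,S,\omega)$ that uses $C(1+\sigma^2)\,n\,\omega^{-(k-1)}\delta^{-2}\ell$ samples and returns $\hat y\in B\cap U$. If*

$$4\rho_S^*\ge\max\big\{\delta,\ \mu(S),\ \omega^2\sqrt{\mu(S)}\big\},\tag{11}$$

*then $\rho_S(\hat y)\ge\rho_S^*/(64\sqrt k)$ with probability at least $1/16$.*

*Proof.* If $U=\{0\}$, return $0$. Otherwise, let $\mathcal Y\subset B\cap U$ be the grid of Lemma 4.3 with $t=\kappa\omega$, where $\kappa\le1/(4\sqrt k)$ is a small constant chosen below. Draw one vector $\phi$ uniformly from the unit sphere of $S$. For each $y\in\mathcal Y$, estimate

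$$\Delta(y)=\frac{\sqrt n}\kappa\big[f(y+\kappa s(y)\phi)-f(y)\big]$$

by averaging $C(1+\sigma^2)n\delta^{-2}\ell$ samples at each of the two points, both of which lie in $B$. Return a point $\hat y$ whose estimate has the largest absolute value. As $\mathcal Y$ has at most $C\omega^{-(k-1)}$ points, the sample count follows. Moreover, all estimates are within $\kappa\delta$ of $\Delta(y)$ with probability at least $15/16$.

Assume (11). Let $y^*$ maximize $\rho_S$, let $v$ be the unit vector along $P_S\nabla f(y^*)$, and let $\phi'$ be the projection of $\phi$ onto the subspace $P_SV$. The variable $n\langle\phi,v\rangle^2$ has mean one and second moment at most three. By the Paley–Zygmund inequality, it is at least $1/4$ with probability at least $3/16$. By Markov's inequality, $n|\phi'|^2\le16k$ with probability at least $15/16$. These two events and the accuracy event hold together with probability at least $1/16$, and we work on their intersection.

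Put $F(y)=\sqrt n\,\langle\phi,\nabla f(y)\rangle$. The vector $\phi-\phi'$ lies in $S$ and is orthogonal to $P_SV$, so it is orthogonal to $V$. Consequently,

$$s(y^*)|F(y^*)|\ge\rho_S^*/2,\qquad s(y)|F(y)|\le4\sqrt k\,\rho_S(y),\qquad n\,\phi^TH\phi\le16k\,\mu(S).\tag{12}$$

By (5), $\|\nabla^2F\|\le C\sqrt{\mu(S)}$. Lemma 4.3 and (11) now give

$$\max_{y\in\mathcal Y}s(y)|F(y)|\ge\rho_S^*/12-C\kappa^2\rho_S^*.$$

Taylor's formula, (3) and (12) give $|\Delta(y)-s(y)F(y)|\le C\kappa\mu(S)$. By (11), each estimate is thus within $C\kappa\rho_S^*$ of $s(y)F(y)$. The constants in these error bounds do not depend on $\kappa$. For sufficiently small $\kappa$, we obtain $s(\hat y)|F(\hat y)|\ge\rho_S^*/16$, and the middle inequality in (12) finishes the proof. ∎

### 4.4. Subspace and Function Approximation

A smaller $\lambda$ makes Corollary 4.1 more expensive, but permits a coarser grid in Lemma 4.4. We balance the two costs by setting

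$$w_0=(\delta^2/d)^{\frac1{k+7}},\qquad w=\max\{w_0,\delta^{1/4}\},\qquad\lambda=\delta^2/w^4\in[\delta^2,\delta].$$

With $\Gamma$ as in (2), these choices satisfy

$$\Gamma=d\,w_0^{-(k-1)}=\frac{d^2w_0^8}{\delta^2},\qquad\frac{d^2}{\lambda^2}=\frac{\max\{d^2,\Gamma\}}{\delta^2},\qquad d\,w^{-(k-1)}\le\Gamma.\tag{13}$$

The scheme first computes $W$ by Corollary 4.1, and then performs the $k$ greedy steps. At step $j$, it uses the orthogonal decomposition

$$U_j^\perp=S_1\oplus S_2,\qquad S_1=Q_jW,\qquad S_2=(U_j+W)^\perp.$$

Here $\dim S_1\le C\ell$ and $\mu(S_2)\le\mu(W^\perp)$. In each of $C\ell$ independent rounds, it generates the following *candidate* points, omitting any scan with $S_i=\{0\}$:

- the points $\pm v/2$, where $v=\mathrm{Power}(U_j^\perp,e^{-M}\delta/2)$;
- the point $\mathrm{Scan}(U_j,S_1,\delta^{1/4})$;
- the point $\mathrm{Scan}(U_j,S_2,w)$.

Write $\rho(x)=s(P_jx)|Q_j\nabla f(x)|$ and $\mu=\mu(U_j^\perp)$. For a unit vector $v\in U_j^\perp$, (3) gives

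$$\rho(v/2)+\rho(-v/2)\ge\langle v,\nabla f(v/2)-\nabla f(-v/2)\rangle\ge e^{-M}v^THv.\tag{14}$$

In particular, $\mu\le2e^MR_j$.

**Lemma 4.5** *There is $c_1\in(0,1]$, depending only on $k,L,M$, with the following property. If $\mu(W^\perp)\le\lambda$ and $R_j>\delta$, then with conditional probability at least $1-p/(4k)$, some candidate $x$ satisfies $\rho(x)\ge c_1R_j$.*

*Proof.* It suffices to show that one round succeeds with probability at least $c$. If $\mu\ge e^{-M}R_j/2$, this follows from Lemma 4.2 and (14).

Otherwise, (4) gives $\rho(x)\le\rho(P_jx)+R_j/2$ for every $x\in B$. Hence $\rho_{S_1}^*+\rho_{S_2}^*\ge R_j/2$, and so $4\rho_{S_i}^*\ge R_j$ for some $i$. We have $\delta\le R_j$ and $\mu(S_i)\le\mu\le R_j$, as well as

$$\delta^{1/2}\sqrt{\mu(S_1)}\le R_j,\qquad w^2\sqrt{\mu(S_2)}\le w^2\sqrt\lambda=\delta\le R_j.$$

Thus (11) holds for the scan of $S_i$. Lemma 4.4 applies, and $\rho\ge\rho_{S_i}$ on $B\cap U_j$. ∎

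We now select among the candidates. Set $\gamma=c_1/4$ and $\kappa_1=c_1e^{-2M}/8$, and take $\eta$ from (7). For a candidate $x$, let $r=\kappa_1s(P_jx)$ and

$$z(x)=s(P_jx)\,\mathbb E\nabla f(x+r\xi),\qquad\xi\text{ uniform on }B\cap U_j^\perp.$$

A candidate either lies in $U_j$ or has norm $1/2$, so $x+r\xi\in B$. Since $P_j(x+r\xi)=P_jx$, we have $z(x)\in K_j$.

Apply Lemma 4.1 with $S=U_j^\perp$ and $\varepsilon=\kappa_1\eta$, and divide the result by $\kappa_1$ to get $\hat z(x)$. Taking $\pi=cp/\ell$ ensures that, with probability at least $1-p/(4k)$, we have $|\hat z(x)-Q_jz(x)|\le\eta$ for all candidates. We let $\hat z_j$ be the longest of the vectors $\hat z(x)$. After the $k$ steps, we apply Lemma 3.2.

**Theorem 4.1** *For every $\sigma\ge0$, the scheme above, run with $\delta/2$ in place of $\delta$, is $(\delta,p)$-accurate on $\mathcal F$. It uses at most*

$$C\,\frac{1+\sigma^2}{\delta^2}\Big[d^2+\delta^{-k/3}+d\Big(\frac d{\delta^2}\Big)^{\frac{k-1}{k+7}}\Big]\log^3\frac d{\delta p}$$

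*samples, where $C$ depends only on $k,L,M$.*

*Proof.* We analyze the scheme with parameter $\delta$ and show that its error is at most $2\delta$. The failure probabilities of Corollary 4.1, Lemma 4.5, the candidate estimates and Lemma 3.2 sum to at most $p$. Suppose that no failure occurs.

Consider a step with $R_j>\delta$. By (4) and (14), every candidate satisfies

$$|Q_jz(x)|\ge\rho(x)-e^M\mu\kappa_1\ge\rho(x)-c_1R_j/4.$$

Lemma 4.5 then gives $|\hat z_j|\ge3c_1R_j/4-\eta\ge2\gamma R_j$. So (8) holds with $z_j=z(x)$ for the selected candidate $x$. Proposition 2.2 and Lemma 3.2 yield $\|f-\hat f\|_{L_\infty}\le2\delta$.

We count samples in units of $C(1+\sigma^2)\delta^{-2}\ell^3$, using (13) and $\eta\ge c\delta$. Computing $W$ costs $\max\{d^2,\Gamma\}$. The remaining calls to Power and the candidate estimates cost $d^2$. The scans of $S_1$ cost $\delta^{-(k-1)/4}\le\delta^{-k/3}$, and those of $S_2$ cost $\Gamma$. The final interpolation costs $\delta^{-k/3}$. ∎

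## 5. LOWER BOUNDS

We now show that all three terms in Theorem 4.1 are needed. The first two constructions below are variants of standard ones (cf. [8, 10, 16]), and the third accounts for $\Gamma$. Each uses the usual change of measure argument.

**Lemma 5.1** *Let $\sigma>0$ and $f_0\in\mathcal F$. Let $f_\theta\in\mathcal F$ be a random function such that $\|f_\theta-f_0\|_{L_\infty}>2\delta$ always, and $\mathbb E_\theta(f_\theta(x)-f_0(x))^2\le v$ for every $x\in B$. Any $(\delta,p)$-accurate scheme using at most $m$ samples satisfies*

$$m\ge\frac{\sigma^2\log(1/p)}{2v}.$$

*Proof.* We may assume that exactly $m$ samples are taken, at points $x_1,\dots,x_m$. The event $\|\hat f-f_0\|_{L_\infty}\le\delta$ has probability at least $1-p$ under $f_0$, and at most $p$ under $f_\theta$. The chain rule and the data processing inequality for relative entropy give

$$\frac1{2\sigma^2}\,\mathbb E_0\sum_{t=1}^m(f_\theta(x_t)-f_0(x_t))^2\ge(1-2p)\log\frac{1-p}p\ge\frac14\log\frac1p.$$

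Under $f_0$, the law of the sampling points does not depend on $\theta$. Averaging over $\theta$ proves the claim. ∎

**Theorem 5.1** *There are $c,\delta_0>0$, depending only on $k,L,M$, such that the following holds for all $d>k$ and $\delta\le\delta_0$. If $\sigma>0$, every $(\delta,p)$-accurate scheme needs at least*

$$c\,\frac{\sigma^2}{\delta^2}\Big[d^2+\delta^{-k/3}+d\Big(\frac d{\delta^2}\Big)^{\frac{k-1}{k+7}}\Big]\log\frac1p$$

*samples. If $\sigma=0$, every deterministic scheme with error at most $\delta$ on $\mathcal F$ needs at least $c(d+\delta^{-k/3})$ samples.*

*Proof.* It suffices to obtain each term separately.

*The term $d^2$.* Let $\chi(t)=e^t-1-t$, let $\theta$ be uniform on $\mathbb S^{d-1}$, and take

$$f_0=0,\qquad f_\theta(x)=3\delta\,\chi(M\langle\theta,x\rangle)/\chi(M).$$

Assumption 2 holds because $\chi'''=\chi''>0$, and Assumption 1 holds for small $\delta$. Also $f_\theta(\theta)=3\delta$. For $x\in B$, the variable $Z=\langle\theta,x\rangle$ is symmetric, with even moments bounded by those of $\mathcal N(0,1/d)$. Thus $\mathbb EZ^8\le105/d^4$ and $\mathbb Ee^{4M|Z|}\le2e^{8M^2/d}$. Using $0\le\chi(t)\le t^2e^{|t|}/2$ and the Cauchy–Schwarz inequality, we get

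$$\mathbb E_\theta f_\theta(x)^2\le33\,\frac{M^4e^{4M^2/d}}{\chi(M)^2}\cdot\frac{\delta^2}{d^2}.\tag{15}$$

Lemma 5.1 gives the first term.

*Perturbations of a quadratic.* Let $q(y)=L|y|^2/4$. Suppose that a function $E$ and its first three derivatives are bounded in operator norm by $\frac L4\min\{1,M\}$ on a subset of the unit ball. Then $q+E$ satisfies Assumptions 1 and 2 on that subset, since its Hessian lies between $\frac L4I$ and $\frac{3L}4I$. Both assumptions are preserved by composition with a linear map of norm at most one.

In dimension $j\in\{k-1,k\}$, $j\ge1$, fix a smooth function $\psi:\mathbb R^j\to[0,1]$ supported in the unit ball with $\psi(0)=1$. For $\omega\le1$, a volume argument gives $J\ge(4\omega)^{-j}$ points $y_i$ of norm at most $1/2$ with pairwise distances greater than $2\omega$. The functions $\psi_i(y)=\psi((y-y_i)/\omega)$ have disjoint supports. Below, $i$ is uniform on $\{1,\dots,J\}$, and $\Lambda\ge1$ is a sufficiently large constant.

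*The term $\delta^{-k/3}$.* Take $j=k$ and $\omega=(\Lambda\delta)^{1/3}$, which is at most one for small $\delta$. With $y$ denoting the first $k$ coordinates of $x$, let

$$f_0(x)=q(y),\qquad f_i(x)=q(y)+3\delta\psi_i(y).$$

The perturbation and its first three derivatives are at most $C/\Lambda$, so $f_i\in\mathcal F$. Lemma 5.1 applies with $v=9\delta^2/J\le C\delta^{2+k/3}$.

*The term $\Gamma$.* If $k=1$ or $w_0<\delta^{1/4}$, then $\Gamma\le d^2$ by (13), and there is nothing more to prove. Otherwise, take $j=k-1$, $\omega=w_0$ and $\tau=\Lambda\delta/\omega^2$. For $\delta\le\Lambda^{-4}$, we have $\omega^3\ge\delta^{3/4}\ge\Lambda\delta$, and hence $\tau\le\omega\le1$.

Write $x=(y,z)\in\mathbb R^{k-1}\times\mathbb R^n$, where $n=d-k+1\ge d/k$. Let $\theta$ be uniform on $\mathbb S^{n-1}$ and independent of $i$, and take

$$f_0(x)=q(y),\qquad f_{i,\theta}(x)=q(y)+\frac L4\tau^2\langle\theta,z\rangle^2+6\delta\,\langle\theta,z\rangle\,\psi_i(y).$$

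In terms of the contracted variable $r=\tau\langle\theta,z\rangle$, the function $f_{i,\theta}$ equals

$$\frac L4(|y|^2+r^2)+\frac{6\omega^3}\Lambda\cdot\frac r\omega\,\psi\Big(\frac{y-y_i}\omega\Big).$$

Since $|r|\le\omega\le1$, the second summand and its first three derivatives in $(y,r)$ are at most $C/\Lambda$. Hence $f_{i,\theta}\in\mathcal F$. At the point $(y_i,\theta/2)\in B$, we have $f_{i,\theta}-f_0\ge3\delta$.

For $x\in B$, we have $\mathbb E\langle\theta,z\rangle^2\le1/n$, $\mathbb E\langle\theta,z\rangle^4\le3/n^2$ and $\mathbb E\psi_i(y)^2\le1/J$. Therefore, by (13),

$$\mathbb E(f_{i,\theta}(x)-f_0(x))^2\le C\Big(\frac{\delta^4}{w_0^8d^2}+\frac{\delta^2w_0^{k-1}}d\Big)=\frac{2C\delta^2}\Gamma.$$

Lemma 5.1 gives the third term.

*The noiseless case.* If a deterministic scheme takes fewer than $d$ samples of $f=0$, some unit vector $\theta$ is orthogonal to all its sampling points. The scheme then cannot distinguish $0$ from $L\langle\theta,x\rangle$, and fails for $\delta<L/2$. If it takes fewer than $J$ samples of $f_0$ in the second construction, it misses the support of some $\psi_i$ and cannot distinguish $f_0$ from $f_i$. ∎

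**Remark 5.1** We can write

$$\Gamma=(d^2)^{\frac{k+3}{k+7}}\big(\delta^{-(k-1)/2}\big)^{\frac4{k+7}},$$

so $\Gamma\le\max\{d^2,\delta^{-k/3}\}$ when $k\le3$. For $k\ge4$ and $d\asymp\delta^{-a}$, the term $\Gamma$ exceeds both of the others by a power of $1/\delta$ exactly when

$$\frac{k^2+k+6}{6(k+3)}<a<\frac{k-1}4,$$

and this interval is non-empty. For example, if $k=9$ and $d\asymp\delta^{-3/2}$, the first two terms of (2) each contribute $\delta^{-5}$, while the sampling complexity is $\tilde\Theta(\delta^{-21/4})$. Separately, (15) shows that the constant in Theorem 4.1 must grow at least like $e^{2M}/M^4$ as $M\to\infty$.

**Remark 5.2** The noisy estimate in [5, Eq. (22)] repeats each sample $\mathcal O(\epsilon^{-1})$ times, where $\epsilon$ is the finite difference step. Averaging, however, reduces the standard deviation only by the square root of the number of repetitions. For $k=1$ and constant $\alpha$ and $\delta$, that estimate would give $\mathcal O(d^{5/4})$ samples, which the following standard argument rules out.

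Take $f=10\delta\langle\theta,x\rangle$ with $\delta\le L/10$ and $\theta$ uniform on $\{\pm d^{-1/2}\}^d$, so that $\alpha=100\delta^2$. Averaged over coordinates, the relative entropy caused by flipping one sign is at most $200\delta^2m/(\sigma^2d^2)$. If $m\le10^{-4}\sigma^2d^2/\delta^2$, Pinsker's inequality shows that any estimator gets at least $45\%$ of the signs wrong on average. A $(\delta,1/4)$-accurate scheme would determine $\theta$ to within $1/5$ with probability at least $3/4$, and so get at most $26\%$ wrong on average. Thus $\Omega(d^2)$ noisy samples are necessary even in this well-conditioned case.

## 6. CONCLUSIONS

Self-concordant like multi-index functions can be learned uniformly without any conditioning assumption on their gradients. For fixed $k,L,M$, the deterministic noiseless complexity is $\Theta(d+\delta^{-k/3})$. For noise levels bounded away from zero, the minimax complexity is $\sigma^2\delta^{-2}(d^2+\delta^{-k/3}+\Gamma)$ up to a cubed logarithm. The exact logarithmic factors, the best dependence on $k$ and $M$, and the transition as $\sigma\to0$ are not settled here.
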